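\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\bb}{\bm\beta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Asymptotics of Regularized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic models with many features are usually fitted with a convex penalty. For Gaussian features, and a sample size proportional to the dimension, Salehi, Abbasi and Hassibi described the resulting estimate by six nonlinear equations. Their argument applies the convex Gaussian min-max theorem and then reduces an auxiliary optimization, through many transformations, to a scalar one. We give a short, self-contained proof in which neither optimization appears. One interpolation inequality shows that a Gaussian matrix sends every vector to within an explicit distance of a vector whose entries look Gaussian. The theorem follows from this property by convexity and the equality case of the Cauchy--Schwarz inequality. The proof covers every separable convex penalty and every prior with a finite second moment. It also establishes that the estimate exists and that the equations have at most one solution. The original statement omits a growth condition on the performance measure. We show that one is necessary, and that the exponent two, which our proof attains, cannot be raised.
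\end{abstract}

\section{Introduction}

When a binary response is regressed on a number of features comparable to the number of samples, maximum likelihood behaves poorly. The estimate is biased, and it fails to exist once the two classes can be separated by a hyperplane. The standard remedy is regularized logistic regression (RLR), in which a convex penalty such as the $\ell_1$ or squared $\ell_2$ norm is added to the loss.

Salehi, Abbasi and Hassibi~\cite[Theorem~1]{SAH} found the exact asymptotic behavior of RLR with Gaussian features. On average, an entry of the estimate looks like the proximal operator of the penalty applied to a noisy copy of the true entry, with parameters determined by six equations. The answer is compact, but its derivation is long. The purpose of this paper is to prove it directly.

\subsection{Prior work}

Sur and Cand\`es~\cite{SC} treated the unpenalized estimate by approximate message passing. The argument of~\cite{SAH} uses instead the convex Gaussian min-max theorem (CGMT)~\cite{Stojnic,TOH,TAH}, which applies Gordon's inequality~\cite{Gordon} to a convex program and to its dual. The CGMT produces an auxiliary min-max problem. In~\cite{SAH} this problem is reduced to six scalar variables by means of Lagrange multipliers and repeated exchanges of minima and maxima, and the equations are obtained by differentiating expected Moreau envelopes. A complete proof along this route must also confine the variables to compact sets, and show that the auxiliary cost increases away from the predicted solution. These two points are only outlined in~\cite{SAH}. See Miolane and Montanari~\cite{MM} for a full treatment in the case of the Lasso, and~\cite{Loureiro,GMH} for extensions of the method.

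Other techniques lead to related results. Bellec~\cite{Bellec} differentiates the estimate with respect to the design, when the penalty is strongly convex or absent. Vilucchio et al.~\cite{Vilucchio} match Gordon's lower bound with an upper bound from message passing. Zhang et al.~\cite{Zhang} use a cavity and Hamilton--Jacobi argument to find means and prediction variances for non-Gaussian data, with $\ell_1$ or strongly convex penalties.

Our proof draws on several earlier ideas. The comparison inequality~\eqref{eq:comparison} is a special case of a theorem of Khaoulani~\cite{Kh}, and we reprove it with the soft maximum, as in Chatterjee's proof of the Sudakov--Fernique inequality~\cite{Chatterjee}. The closest precedent for the way we use it is the work of Montanari and Zhou~\cite{MZ}. They bound the Wasserstein distance from the Gaussian law of all projections of a Gaussian sample at once, and apply such bounds to learning problems. Gaussian comparison is also used uniformly over all predictors in~\cite{ZKSSS}. Applying a comparison on both the primal and the dual side is the idea behind the CGMT. Building a candidate solution from the fixed point goes back at least to~\cite{MM}, and the equations are read as optimality conditions for random variables in~\cite{MRSY,KB}. Finally, we split the design along the true parameter as in~\cite{SAH}.

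\subsection{Summary of contributions}

Call a vector \emph{typical} if its entries are empirically close to standard normal and independent of the signal or the labels. Our main observation is that Khaoulani's inequality, which requires no convexity, can be applied to the distance from the set of typical vectors. For a standard Gaussian matrix $G$ it shows that, with high probability, for \emph{every} unit vector $w$ there are typical $g$ and $h$ with
\[
|Gw-h|\le g^Tw+o(\sqrt p).
\]
This statement involves neither the loss nor the penalty. Since it holds for every $w$, it can be applied to the estimate itself, and its transpose can be applied to the residual. The first use bounds the optimal value from below and the second from above. The six equations make the two bounds agree, and the cases of equality identify the estimate.

Thus there is no auxiliary optimization, no exchange of a minimum with a maximum, no scalar saddle-point problem and no Moreau envelope. The penalty is never smoothed or made strongly convex, and no a priori bound on the estimate is needed. Beyond the law of large numbers, the proof imports only the three textbook facts listed in Appendix~\ref{app:tools}. It is given in full in Appendices~\ref{app:comparison}--\ref{app:proof}. Section~\ref{sec:ridge} and Appendix~\ref{app:ridge}, which the proof does not use, explain why a growth condition has to be added to the statement in~\cite{SAH}.

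\section{Preliminaries}

\subsection{Notations}

For $x,x'\in\R^d$ we write $|x|$ for the Euclidean norm and $\dist$ for the Euclidean distance. We reserve
\[
\ip{x}{x'}=\frac{x^Tx'}{d},\qquad \|x\|=\frac{|x|}{\sqrt d}
\]
for the \emph{normalized} inner product and norm. Scalar functions act on vectors entry by entry. A function $\psi$ has \emph{quadratic growth} if $|\psi(x)|\le C(1+|x|^2)$ for some $C$. For convex $\varphi:\R\to\R$, $\Prox_\varphi(x)$ is the minimizer of $\varphi(t)+(t-x)^2/2$. It is a $1$-Lipschitz function of $x$, and $x-\Prox_\varphi(x)$ is a subgradient of $\varphi$ at $\Prox_\varphi(x)$. Throughout, $\rho(t)=\log(1+e^t)$.

\subsection{Mathematical Setup}

The model is that of~\cite{SAH}. The entries of $\bb^*\in\R^p$ are i.i.d.\ from a law $\Pi$ with second moment $\kappa^2\in(0,\infty)$. Given $\bb^*$, the pairs $(x_i,y_i)\in\R^p\times\{0,1\}$, $i\le n$, are independent, with
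\[
x_i\sim\mathcal N(0,\tfrac1pI_p),\qquad \mathbb P(y_i=1\mid x_i)=\rho'(x_i^T\bb^*).
\]
Fix $\lambda\ge0$ and a convex function $\tilde f:\R\to\R$. An RLR estimate $\hat\bb$ is any minimizer over $b\in\R^p$ of
\begin{equation}\label{eq:RLR}
L(b)=\frac1n\sum_{i=1}^n\big[\rho(x_i^Tb)-y_i\,x_i^Tb\big]+\frac\lambda p\sum_{j=1}^p\tilde f(b_j).
\end{equation}
All limits are taken as $p\to\infty$ with $n/p\to\delta\in(0,\infty)$.

\section{Main Results}

We recall the equations in Section~\ref{sec:system}, state the theorem in Section~\ref{sec:theorem}, and draw two consequences in Section~\ref{sec:cor}.

\subsection{A nonlinear system of equations}\label{sec:system}

Let $\beta\sim\Pi$ and $Z,Z_1,Z_2\sim\mathcal N(0,1)$ be independent. As in~\cite{SAH}, the unknowns are $\alpha,\theta\in\R$ and $\sigma,\gamma,\tau,r>0$. With the abbreviations
\begin{equation}\label{eq:Gamma}
\Gamma(c,d)=\Prox_{\lambda\sigma\tau\tilde f}\Big(\sigma\tau\big(\theta c+\tfrac r{\sqrt\delta}\,d\big)\Big),\qquad
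\xi=\kappa\alpha Z_1+\sigma Z_2,\qquad U_0=\Prox_{\gamma\rho}(\xi),
\end{equation}
the system is
\begin{subequations}\label{eq:system}
\begin{align}
\kappa^2\alpha&=\E[\beta\,\Gamma(\beta,Z)],\label{eq:s1}\\
\gamma r\sqrt\delta&=\E[Z\,\Gamma(\beta,Z)],\label{eq:s2}\\
\kappa^2\alpha^2+\sigma^2&=\E[\Gamma(\beta,Z)^2],\label{eq:s3}\\
\gamma^2r^2&=2\,\E\big[\rho'(-\kappa Z_1)(\xi-U_0)^2\big],\label{eq:s4}\\
\theta\gamma&=-2\,\E\big[\rho''(-\kappa Z_1)\,U_0\big],\label{eq:s5}\\
1-\frac\gamma{\sigma\tau}&=\E\Big[\frac{2\rho'(-\kappa Z_1)}{1+\gamma\rho''(U_0)}\Big].\label{eq:s6}
\end{align}
\end{subequations}

\subsection{Asymptotic performance of regularized logistic regression}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Suppose that $(\alpha,\sigma,\gamma,\theta,\tau,r)$ solves~\eqref{eq:system}. Then~\eqref{eq:RLR} has a minimizer with probability tending to one. Let $\hat\bb$ be any minimizer, and let $\Psi:\R^2\to\R$ be locally Lipschitz, or merely continuous.
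\begin{enumerate}
\item[(a)] If $\Psi$ has quadratic growth, then
\begin{equation}\label{eq:main}
\frac1p\sum_{j=1}^p\Psi(\hat\bb_j,\bb^*_j)\overset{\mathrm P}\longrightarrow\E\big[\Psi(\Gamma(\beta,Z),\beta)\big].
\end{equation}
\item[(b)] Whatever the growth of $\Psi$, if $\E|\Psi(\Gamma(\beta,Z),\beta)|<\infty$, there is a sequence $M_p\to\infty$ such that~\eqref{eq:main} holds after deleting the vanishing fraction of terms with $|\hat\bb_j|+|\bb^*_j|>M_p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Two remarks compare this statement with the original one.

\begin{rem}[Assumptions]
In~\cite{SAH} the solution of~\eqref{eq:system} is assumed to be unique, and the existence of $\hat\bb$ is left implicit. Here both are conclusions (see Corollary~\ref{cor:unique}). Assuming $\kappa>0$ loses nothing, since for $\kappa=0$ the unknown $\alpha$ drops out of~\eqref{eq:system} and no solution is unique.
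\end{rem}

\begin{rem}[Choosing $\Psi$]
In~\cite{SAH}, \eqref{eq:main} is asserted for all locally Lipschitz $\Psi$. The argument there treats $\Psi$ as Lipschitz by restricting the variables to a bounded set, and part~(b) is the rigorous form of that restriction. Without it the assertion is false, even when the right side of~\eqref{eq:main} is finite: Theorem~\ref{thm:ridge} gives a counterexample for every growth exponent above two. The performance measures evaluated in~\cite{SAH} are all quadratic or bounded, so the correction does not affect them.
\end{rem}

\subsection{Correlation and variance of the RLR estimate}\label{sec:cor}

The first consequence is the interpretation of $\alpha$ and $\sigma$ given in~\cite{SAH}.

\begin{cor}\label{cor:moments}
Under the hypothesis of Theorem~\ref{thm:main}, $\ip{\hat\bb}{\bb^*}\to\kappa^2\alpha$ and $\|\hat\bb-\alpha\bb^*\|\to\sigma$ in probability.
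\end{cor}
\begin{proof}
Take $\Psi(u,v)=uv$ and $\Psi(u,v)=(u-\alpha v)^2$, and use~\eqref{eq:s1} and~\eqref{eq:s3}.
\end{proof}

\begin{cor}\label{cor:unique}
The system~\eqref{eq:system} has at most one solution.
\end{cor}
\begin{proof}
Corollary~\ref{cor:moments} determines $\alpha$ and $\sigma$. By~\eqref{eq:conclusion} below, $r$ is the limiting norm of the residual vector, so it is determined too. Since $\xi-U_0=\gamma\rho'(U_0)$, equation~\eqref{eq:s4} reads $r^2=2\E[\rho'(-\kappa Z_1)\rho'(U_0)^2]$. This determines $\gamma$, because $U_0$ is strictly decreasing in $\gamma$. Then~\eqref{eq:s5} and~\eqref{eq:s6} give $\theta$ and $\tau$.
\end{proof}

\section{RLR with $\ell_2^2$-regularization}\label{sec:ridge}

For $\tilde f(t)=t^2/2$ the proximal operator is linear, and \eqref{eq:s1}--\eqref{eq:s3} become
\begin{equation}\label{eq:ridge}
(\alpha,\gamma,\sigma)=\frac{\sigma\tau}{1+\lambda\sigma\tau}\Big(\theta,\ \frac1\delta,\ \frac r{\sqrt\delta}\Big).
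\end{equation}
Hence $\Gamma(c,d)=\alpha c+\sigma d$, and the system depends on $\Pi$ only through $\kappa$. Already in this case, the growth condition in Theorem~\ref{thm:main}(a) cannot be relaxed to any higher power.

\begin{theorem}\label{thm:ridge}
Let $\tilde f(t)=t^2/2$, $\delta>0$ and $k>2$. There are $\lambda>0$ and a prior $\Pi$ with $\kappa=1$ such that~\eqref{eq:system} has a unique solution and, for $\Psi(u,v)=|u-\alpha v|^k$, the right side of~\eqref{eq:main} is finite while the left side tends to infinity in probability along a subsequence.
\end{theorem}

The reason is that $\|\bb^*\|$ may approach $\kappa$ very slowly, and the large entries of $\bb^*$ magnify the resulting error in $\alpha$. The proof is in Appendix~\ref{app:ridge}.

\section{Conclusion and Future Directions}

The asymptotics of RLR follow from two inequalities, \eqref{eq:primal} and~\eqref{eq:dual}, that a Gaussian design satisfies for all vectors simultaneously. Everything after these inequalities is deterministic, so the theorem extends to any other design for which they can be established. It would be interesting to know which designs have this property. Another question is how fast $\Psi$ may grow in~\eqref{eq:main} when $\Pi$ is further assumed to have light tails.

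\appendix
\section*{Appendix}

\section{A Gaussian Comparison Inequality}\label{app:comparison}

\begin{lem}\label{lem:comparison}
Let $G\in\R^{n\times p}$, $g_0\in\R^p$ and $h_0\in\R^n$ have independent standard normal entries. For nonempty compact sets $\cG\subset\R^p$ and $\cH\subset\R^n$,
\begin{equation}\label{eq:sets}
\E\max_{|w|=1}\Big[\dist(Gw,\cH)-\max_{g\in\cG}g^Tw\Big]\le\E\dist(h_0,\cH)+\E\dist(g_0,\cG).
\end{equation}
\end{lem}

\begin{proof}
We first prove Khaoulani's inequality: if $\Phi:\R^n\to\R$ is $1$-Lipschitz, $w_1,\dots,w_N$ are unit vectors and $c_1,\dots,c_N\in\R$, then
\begin{equation}\label{eq:comparison}
\E\max_k\,[\Phi(Gw_k)-c_k]\le\E\,\Phi(h_0)+\E\max_k\,[g_0^Tw_k-c_k].
\end{equation}
By mollifying, we may assume that $\Phi$ is smooth with bounded Hessian. For $m>0$ and $t\in[0,1]$ put
\[
a_k=\sqrt t\,Gw_k+\sqrt{1-t}\,h_0,\qquad \zeta_k=\sqrt{1-t}\,g_0^Tw_k,\qquad
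\phi(t)=\frac1m\,\E\log\sum_ke^{m(\Phi(a_k)+\zeta_k-c_k)}.
\]
Let $\pi_k$ be the $k$th term of the sum divided by the whole sum, and let $Q_{kl}=w_k^Tw_l$. With a dot denoting $d/dt$, we have for $0<t<1$
\[
\phi'(t)=\E\sum_k\pi_k\big(\nabla\Phi(a_k)^T\dot a_k+\dot\zeta_k\big),\qquad
\E[\dot a_ka_l^T]=\tfrac12(Q_{kl}-1)I_n,\qquad \E[\dot\zeta_k\zeta_l]=-\tfrac12Q_{kl}.
\]
Now use Gaussian integration by parts. The Hessian of $\Phi$ does not contribute, because $Q_{kk}=1$, and so
\[
\phi'(t)=\frac m2\,\E\sum_{k,l}\pi_k(\mathbf 1_{k=l}-\pi_l)\Big[(Q_{kl}-1)\nabla\Phi(a_k)^T\nabla\Phi(a_l)-Q_{kl}\Big].
\]
Since $\sum_l(\mathbf 1_{k=l}-\pi_l)=0$, we may add $1$ to the bracket. It becomes $(1-Q_{kl})\big(1-\nabla\Phi(a_k)^T\nabla\Phi(a_l)\big)$, which is nonnegative and vanishes for $k=l$. Hence $\phi'\le0$, and letting $m\to\infty$ in $\phi(1)\le\phi(0)$ gives~\eqref{eq:comparison}.

Take $\Phi=\dist(\cdot,\cH)$ and $c_k=\max_{g\in\cG}g^Tw_k$. Then $g_0^Tw_k-c_k=\min_{g\in\cG}(g_0-g)^Tw_k\le\dist(g_0,\cG)$. Letting the $w_k$ run through a dense sequence in the sphere, we obtain~\eqref{eq:sets} by monotone convergence.
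\end{proof}

\section{Useful Mathematical Tools}\label{app:tools}

The standard facts that we use are the following.
\begin{itemize}
\item \emph{Gaussian integration by parts.} If $(T,T_1,\dots,T_d)$ is a centered Gaussian vector and $\psi$ is $C^1$, with $\psi$ and $\nabla\psi$ of polynomial growth, then $\E[T\psi(T_1,\dots,T_d)]=\sum_l\E[TT_l]\,\E[\partial_l\psi(T_1,\dots,T_d)]$.
\item \emph{The Gaussian Poincar\'e inequality}~\cite[Theorem~3.20]{BLM}. A $1$-Lipschitz function of independent standard normal variables has variance at most $1$.
\item \emph{Wasserstein convergence}~\cite[Definition~6.8 and Theorem~6.9]{Villani}. For laws on $\R^d$ with finite second moments, convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments. It is also equivalent to convergence of the integrals of all continuous functions of quadratic growth.
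\end{itemize}

We also need to read the last three equations of~\eqref{eq:system} as statements about a residual. Let $Y\in\{0,1\}$ satisfy $\mathbb P(Y=1\mid Z_1,Z_2)=\rho'(\kappa Z_1)$, and put
\[
U=\Prox_{\gamma\rho}(\xi+\gamma Y),\qquad V=\rho'(U)-Y.
\]
Thus $U$ is characterized by $U+\gamma V=\xi$, and $0<|V|<1$.

\begin{lem}\label{lem:residual}
If \eqref{eq:s4}--\eqref{eq:s6} hold, then $\E[V^2]=r^2$, $\E[Z_2V]=1/\tau$ and $\E[Z_1V]=\kappa\big(\frac\alpha{\sigma\tau}-\theta\big)$.
\end{lem}

\begin{proof}
Since $\rho'(-t)=1-\rho'(t)$, the map $(Z_1,Z_2,Y)\mapsto(-Z_1,-Z_2,1-Y)$ preserves the joint law and changes the signs of $U$ and $V$. Each of the three expectations is therefore twice its part on $\{Y=0\}$. This event has conditional probability $\rho'(-\kappa Z_1)$, and on it $\gamma V=\chi(\xi)$, where $\chi(x)=x-\Prox_{\gamma\rho}(x)$. So~\eqref{eq:s4} says that $\E[V^2]=r^2$.

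Next, $\chi'(\xi)=1-1/(1+\gamma\rho''(U_0))$, while $2\E[\rho'(-\kappa Z_1)]=1$ and $\E[\rho''(-\kappa Z_1)\xi]=0$ by symmetry. Hence~\eqref{eq:s6} and~\eqref{eq:s5} say that
\[
2\,\E[\rho'(-\kappa Z_1)\chi'(\xi)]=\frac\gamma{\sigma\tau},\qquad 2\,\E[\rho''(-\kappa Z_1)\chi(\xi)]=\theta\gamma.
\]
Integrating $\gamma\E[Z_iV]=2\E[Z_i\,\rho'(-\kappa Z_1)\chi(\xi)]$ by parts gives $\sigma\cdot\frac\gamma{\sigma\tau}$ for $i=2$, and $\kappa\alpha\cdot\frac\gamma{\sigma\tau}-\kappa\theta\gamma$ for $i=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $X$ be the matrix with rows $x_i^T$, and let $z=X\bb^*$. Write $L(b)=\ell(Xb)+F(b)$, where
\[
\ell(u)=\frac1n\sum_i\big[\rho(u_i)-y_iu_i\big],\qquad F(b)=\frac\lambda p\sum_j\tilde f(b_j).
\]
Gradients and subgradients refer to the normalized inner product, so $\nabla\ell(u)=\rho'(u)-y$ has norm at most $1$. There are three steps, and only the first involves probability.
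\begin{enumerate}
\item We compare the action of $X$ and of its transpose with typical vectors.
\item From any pair of typical vectors we build a candidate solution that has the predicted law.
\item We bound the optimal value by two such candidates, and conclude that the minimizer is close to one of them.
\end{enumerate}

\subsection{Finding typical vectors}\label{app:typical}

For $\epsilon_p>0$ define the sets of \emph{typical} vectors
\begin{align*}
\cG&=\big\{g\in\R^p:\ \text{the empirical law of }(\bb^*_j,g_j)_{j\le p}\text{ is within }\epsilon_p\text{ of the law of }(\beta,Z)\big\},\\
\cH&=\big\{h\in\R^n:\ \text{the empirical law of }(z_i,y_i,h_i)_{i\le n}\text{ is within }\epsilon_p\text{ of the law of }(\kappa Z_1,Y,Z_2)\big\},
\end{align*}
where ``within $\epsilon_p$'' means $W_2\le\epsilon_p$. These sets are determined by $\mathcal F=(\bb^*,z,y)$. They are closed, and their elements satisfy $\|g\|,\|h\|\le1+\epsilon_p$.

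Let $g_0,h_0$ be standard Gaussian vectors independent of the data. The pairs $(\bb^*_j,g_{0j})$ are i.i.d.\ copies of $(\beta,Z)$. Given $\bb^*$, the triples $(z_i,y_i,h_{0i})$ are i.i.d.\ copies of $(\kappa Z_1,Y,Z_2)$ with $\kappa$ replaced by $\|\bb^*\|$, which tends to $\kappa$. By the law of large numbers, both $W_2$ distances tend to zero in probability. We can therefore fix $\epsilon_p\to0$ so slowly that
\[
q_p:=\mathbb P(g_0\notin\cG\text{ or }h_0\notin\cH\mid\mathcal F)\overset{\mathrm P}\longrightarrow0.
\]
When $q_p<1$ both sets are nonempty, and by Cauchy--Schwarz the right side of~\eqref{eq:sets}, computed given $\mathcal F$, is $O(\sqrt{nq_p})$.

Let $P$ be the orthogonal projection onto the span of $\bb^*$, and put $G=\sqrt p\,X(I-P)+G'P$, where $G'$ is an independent standard Gaussian matrix. Since $z$ and $y$ depend on $X$ only through $XP$, the matrix $G$ is standard Gaussian and independent of $\mathcal F$. Moreover $Gw=\sqrt p\,Xw$ for $w\perp\bb^*$.

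Given $\mathcal F$, apply Lemma~\ref{lem:comparison} to $G$, and also to $-G^T$ with the roles of $\cG$ and $\cH$ exchanged. The maximum in~\eqref{eq:sets} is a $1$-Lipschitz function of the matrix, so its conditional variance is at most $1$. By Chebyshev's inequality, there are numbers $\eta_p\to0$ and events $\mathcal E_p$ of probability tending to one on which $\cG$ and $\cH$ are nonempty and both maxima are at most $\eta_p\sqrt n$. By homogeneity, on $\mathcal E_p$ every $w\in\R^p$ has a typical pair $(g,h)$, and every $v\in\R^n$ has a typical pair $(g',h')$, such that
\[
\big|Gw-|w|h\big|\le g^Tw+\eta_p\sqrt n\,|w|,\qquad \big|G^Tv+|v|g'\big|\le h'^Tv+\eta_p\sqrt n\,|v|.
\]
Divide the first inequality by $\sqrt{np}$. Use the second to bound $w^TG^Tv$, and divide by $n\sqrt p$. After absorbing the difference between $n/p$ and $\delta$ into $\eta_p$, we have the following on $\mathcal E_p$.
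\begin{itemize}
\item For every $w\perp\bb^*$ there is a pair $(g,h)\in\cG\times\cH$ with
\begin{equation}\label{eq:primal}
\big\|Xw-\|w\|h\big\|\le\tfrac1{\sqrt\delta}\ip gw+\eta_p\|w\|.
\end{equation}
\item For every $v\in\R^n$ there is a pair $(g',h')\in\cG\times\cH$ with
\begin{equation}\label{eq:dual}
\ip v{Xw}\le\|w\|\ip{h'}v-\tfrac1{\sqrt\delta}\|v\|\ip{g'}w+\eta_p\|v\|\|w\|\qquad\text{for all }w\perp\bb^*.
\end{equation}
\end{itemize}
From now on we fix an arbitrary outcome in $\mathcal E_p$ for each large $p$, so that all limits are limits of deterministic sequences. For vectors, $o(1)$ refers to the norm $\|\cdot\|$.

\subsection{Building a candidate solution}

Given any sequence of pairs $(g,h)\in\cG\times\cH$, define the \emph{candidate}
\[
b=\Gamma(\bb^*,g),\qquad s=\theta\bb^*+\frac r{\sqrt\delta}\,g-\frac b{\sigma\tau},\qquad
u=\Prox_{\gamma\rho}(\alpha z+\sigma h+\gamma y),\qquad v=\rho'(u)-y,
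\]
and let $w=(I-P)b$. By the definition of the proximal operator,
\begin{equation}\label{eq:exact}
s\in\partial F(b),\qquad v=\nabla\ell(u),\qquad u=\alpha z+\sigma h-\gamma v.
\end{equation}
The entries of $b,s,u,v$ are Lipschitz functions of $(\bb^*_j,g_j)$ or of $(z_i,y_i,h_i)$. Since $g$ and $h$ are typical, inner products of these vectors converge to the corresponding expectations. Thus \eqref{eq:s1}--\eqref{eq:s3} and Lemma~\ref{lem:residual} turn into
\begin{align}
b&=(\alpha+o(1))\bb^*+w, & \|w\|&\to\sigma, & \ip gw&\to\gamma r\sqrt\delta,\label{eq:limb}\\
\ip vz+\ip s{\bb^*}&\to0, & \|v\|&\to r, & \ip hv&\to1/\tau.\label{eq:limv}
\end{align}
These six limits are all that we need from the six equations. They give $\ip v{u-\alpha z}\to\sigma/\tau-\gamma r^2$ and $\ip sw\to\gamma r^2-\sigma/\tau$, and therefore
\begin{equation}\label{eq:balance}
\ip vu+\ip sb\to0.
\end{equation}
Finally, $\lambda\tilde f(b_j)$ lies between an affine function of $b_j$ and $\lambda\tilde f(0)+s_jb_j$. It is therefore a continuous function of $(\bb^*_j,g_j)$ of quadratic growth, and
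\begin{equation}\label{eq:value}
\ell(u)+F(b)\to L_*:=\E[\rho(U)-YU]+\E[\lambda\tilde f(\Gamma(\beta,Z))].
\end{equation}
The limit $L_*$ does not depend on the choice of $(g,h)$.

\subsection{Comparing the minimizer with the candidates}

Fix $R>\sqrt{\kappa^2\alpha^2+\sigma^2}=\lim\|b\|$, and let $\hat b$ be any minimizer of $L$ on the ball $\|\cdot\|\le R$. Write
\[
\hat b=\hat\alpha\bb^*+\hat w\ \text{ with }\hat w\perp\bb^*,\qquad \hat\sigma=\|\hat w\|,\qquad \hat u=X\hat b,\qquad \hat v=\nabla\ell(\hat u).
\]
The sequences $\hat\alpha$, $\hat\sigma$ and $\|\hat v\|$ are bounded.

\paragraph{Upper bound.}
Let $(g',h')$ be the pair that~\eqref{eq:dual} provides for $\hat v$, and let $b',w',u',v'$ be the corresponding candidate. For large $p$ the vector $b'$ lies in the ball. First-order optimality of $\hat b$ in the direction of $b'$, and convexity of $F$ and $\ell$, give
\[
F(\hat b)\le F(b')+\ip{\hat v}{Xb'-\hat u},\qquad \ell(\hat u)\le\ell(u')+\ip{\hat v}{\hat u-u'}.
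\]
Add these inequalities, and use \eqref{eq:exact}--\eqref{eq:value}, then~\eqref{eq:dual}, and then Cauchy--Schwarz:
\begin{equation}\label{eq:upper}
\begin{aligned}
L(\hat b)&\le L_*+\ip{\hat v}{Xw'-\sigma h'+\gamma v'}+o(1)\\
&\le L_*+\gamma\big(\ip{\hat v}{v'}-r\|\hat v\|\big)+o(1)\ \le\ L_*+o(1).
\end{aligned}
\end{equation}

\paragraph{Lower bound.}
Let $(g,h)$ be the pair that~\eqref{eq:primal} provides for $\hat w$, and let $b,w,s,u,v$ be the corresponding candidate. Then
\begin{equation}\label{eq:error}
\hat u=\hat\alpha z+\hat\sigma h+e,\qquad\text{where}\quad \|e\|\le\tfrac1{\sqrt\delta}\ip g{\hat w}+o(1).
\end{equation}
In particular $\|e\|$ is bounded. Put $D=\ell(\hat u)-\ell(u)-\ip v{\hat u-u}\ge0$. Since $s\in\partial F(b)$,
\begin{align}
L(\hat b)&\ge\ell(u)+F(b)+D+\ip v{\hat u-u}+\ip s{\hat b-b}\notag\\
&=L_*+D+\frac{\hat\sigma}\tau+\ip ve+\frac r{\sqrt\delta}\ip g{\hat w}-\frac{\ip w{\hat w}}{\sigma\tau}+o(1)\notag\\
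&\ge L_*+D+\Big(\|v\|\|e\|+\ip ve\Big)+\frac1{\sigma\tau}\Big(\|w\|\|\hat w\|-\ip w{\hat w}\Big)+o(1).\label{eq:lower}
\end{align}
The second line uses \eqref{eq:limv}--\eqref{eq:value} and the definition of $s$. The third uses~\eqref{eq:error} together with $\|v\|\to r$ and $\|w\|\to\sigma$.

\paragraph{The case of equality.}
In~\eqref{eq:lower}, $D$ and both parentheses are nonnegative. By~\eqref{eq:upper}, all three tend to zero. The identity
\[
\big\|\,\|x\|x'-\|x'\|x\,\big\|^2=2\|x\|\|x'\|\big(\|x\|\|x'\|-\ip x{x'}\big),
\]
applied to $(w,\hat w)$ and to $(v,-e)$, shows that $\hat w=(\hat\sigma/\sigma)w+o(1)$ and $e=-(\|e\|/r)v+o(1)$. Hence
\begin{equation}\label{eq:difference}
\hat u-u=(\hat\alpha-\alpha)z+(\hat\sigma-\sigma)h+\big(\gamma-\|e\|/r\big)v+o(1).
\end{equation}
Let $(c_1,c_2,c_3)$ be any subsequential limit of these three bounded coefficients. We have $D=\frac1n\sum_i\omega(u_i,\hat u_i-u_i)$, where
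\[
\omega(t,x)=\rho(t+x)-\rho(t)-\rho'(t)x
\]
is continuous, $1$-Lipschitz in $x$, zero at $x=0$ and positive elsewhere. As $h$ is typical, along the subsequence
\[
0=\lim D=\E\,\omega\big(U,\ c_1\kappa Z_1+c_2Z_2+c_3V\big).
\]
So $c_1\kappa Z_1+c_2Z_2=-c_3V$ almost surely. The left side is Gaussian and the right side is bounded, which forces $c_1=c_2=0$. Then $c_3=0$ because $V\ne0$. All three coefficients in~\eqref{eq:difference} thus tend to zero, and we conclude that
\begin{equation}\label{eq:conclusion}
\|\hat b-b\|\to0,\qquad \|\hat u-u\|\to0,\qquad \|\hat v\|=\|v\|+o(1)\to r.
\end{equation}

Since $b=\Gamma(\bb^*,g)$ with $g$ typical, the empirical law of $(\hat b_j,\bb^*_j)_{j\le p}$ converges in $W_2$ to the law of $(\Gamma(\beta,Z),\beta)$. The outcomes in $\mathcal E_p$ and the minimizers $\hat b$ were arbitrary, so this convergence is uniform over both. In particular, on $\mathcal E_p$ with $p$ large, no minimizer on the ball lies on its boundary. By convexity, the minimizers on the ball are then exactly the minimizers of $L$ on $\R^p$. As $\mathbb P(\mathcal E_p)\to1$, this proves the existence of $\hat\bb$ and part~(a).

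For part~(b), the function $\Psi(u,v)\mathbf 1\{|u|+|v|\le M\}$ is bounded and, for all but countably many $M$, continuous almost everywhere under the limit law. So~\eqref{eq:main} holds for it. Let $M=M_p\to\infty$ slowly enough through such values, and use dominated convergence on the right side. The fraction of deleted terms vanishes by Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

We first find a $\lambda$ for which~\eqref{eq:system} is solvable and $\alpha$ varies with $\kappa$. Put $\epsilon=1/\lambda$ and $a=1/(\sigma\tau)$, and take $(r,\theta,a)$ as the unknowns. Equation~\eqref{eq:ridge} defines $(\alpha,\gamma,\sigma)=\frac\epsilon{1+\epsilon a}(\theta,1/\delta,r/\sqrt\delta)$. Since $U_0+\gamma\rho'(U_0)=\xi$, equations \eqref{eq:s4}--\eqref{eq:s6} become
\[
r^2=2\,\E\big[\rho'(-\kappa Z_1)\rho'(U_0)^2\big],\qquad
\theta=2\,\E\big[\rho''(-\kappa Z_1)\rho'(U_0)\big],\qquad
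a=2\,\E\Big[\frac{\rho'(-\kappa Z_1)\rho''(U_0)}{1+\gamma\rho''(U_0)}\Big].
\]
For $|\gamma|<1$, the root $U_0$ is a smooth function of $(\xi,\gamma)$ with bounded first derivatives. The right sides are therefore $C^1$ in $(\epsilon,\kappa,r,\theta,a)$ near $\epsilon=0$. At $\epsilon=0$ we have $U_0=0$, and they equal $\frac14$, $\E\rho''(\kappa Z)$ and $\frac14$, whatever the unknowns. The implicit function theorem gives a solution with $r,a>0$ that is $C^1$ in $(\epsilon,\kappa)$ near $(0,1)$. At that point the $\kappa$-derivative of $\theta/(1+\epsilon a)=\lambda\alpha$ is $\E[Z\rho'''(Z)]<0$. We can thus fix a large $\lambda$ and numbers $\kappa_1<\kappa_2<\cdots\uparrow1$ such that~\eqref{eq:system} is solvable at $\kappa=1$ and at every $\kappa_m$, with $\alpha(\kappa_m)\ne\alpha(1)$. These solutions are unique by Corollary~\ref{cor:unique}.

Let $\Psi(u,v)=|u-\alpha(1)v|^k$, and let $T_p$ be the left side of~\eqref{eq:main}. We construct priors $\Pi_m$ with second moment $\kappa_m^2$ and infinite $k$th absolute moment, starting from any such $\Pi_1$ that has mass $\frac12$ at the origin. Under $\Pi_m$,
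\[
\E\,\Psi(\Gamma(\beta,Z),\beta)=\E\big|(\alpha(\kappa_m)-\alpha(1))\beta+\sigma(\kappa_m)Z\big|^k=\infty.
\]
Theorem~\ref{thm:main}(a), applied to $\min(\Psi,M)$ for every $M$, shows that $T_p\to\infty$ in probability under $\Pi_m$. Choose $p_m$, larger than the earlier choices, with $\mathbb P(T_{p_m}>m)\ge1-2^{-m}$. Form $\Pi_{m+1}$ by moving mass $2^{-m-1}/p_m$ from the origin to a point chosen so that the second moment becomes $\kappa_{m+1}^2$.

The total mass moved is at most $\frac12$. The limit $\Pi$ of the $\Pi_m$ has second moment $1$ by monotone convergence, and it is within $2^{-m}/p_m$ of $\Pi_m$ in total variation. In dimension $p_m$, the laws of $(\bb^*,X,y)$ under $\Pi$ and under $\Pi_m$ are therefore within $2^{-m}$ of each other. Hence $\mathbb P(T_{p_m}>m)\ge1-2^{1-m}$ under $\Pi$, whereas the right side of~\eqref{eq:main} equals $\sigma(1)^k\,\E|Z|^k<\infty$. \qed

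\end{document}
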